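# Single-Index Coefficient Regression Without Mixing Rates

Claude

*Autonomous unpublished manuscript*

The index of a single-index coefficient regression model is known to be estimable at the root-$n$ rate when the data mix quickly. We show that no mixing rate is needed if the estimator uses the order of the observations. We assume martingale difference errors with constant variance, coefficient functions with square-integrable first and second derivatives, and moment bounds. We construct a randomized confidence set whose coverage tends to the nominal level uniformly over all forms of dependence in the covariates. Under identification and continuity conditions, the associated estimator is asymptotically normal, and efficient for Gaussian errors, for every stationary sequence that is absolutely regular, however slowly, or is ergodic with covariates that have a conditional density. Estimators that ignore the order cannot beat the nonparametric rate $n^{-2/5}$ by any power of $n$ uniformly over sufficiently slowly mixing sequences. Under ergodicity alone, no estimator has a locally uniform polynomial rate.

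KEY WORDS: Absolute regularity; Long memory; Nonparametric time series; Semiparametric efficiency; Threshold variable; Uniform inference.

## 1. INTRODUCTION

Xia and Li (1999) introduced the single-index coefficient regression model

$$y_t=\Phi(g(\theta,Z_t))^TX_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$

in which $\Phi=(\phi_0,\dots,\phi_p)^T$ is a vector of unknown functions and $g$ is known apart from $\theta$. When $Z_t$ and $X_t$ consist of lagged responses, (1) covers exponential, smooth transition, and functional-coefficient autoregressions (Chen and Tsay 1993). Estimating $\theta$ amounts to choosing the threshold variable from the data. Xia and Li showed that the cross-validation method of Härdle, Hall, and Ichimura (1993), confined to a shrinking neighborhood of the true value, keeps its root-$n$ rate under geometric strong mixing.

Later root-$n$ theory for stationary models of this type also assumes a rate of mixing (Lu, Tjøstheim, and Yao 2007; Wang and Yang 2009; Xia, Tong, Li, and Zhu 2002), as does the general sieve theory of Chen and Shen (1998). Such a rate is a property of the unknown dynamics, and it excludes long-memory covariates. Results for persistent covariates use a specified structure, such as an exact or near unit root (Chen and Stengos 2026; Dong, Gao, and Tjøstheim 2016). Nonparametric rates can be obtained from the martingale property alone (Delattre and Gaïffas 2011), but a root-$n$ rate is harder. The usual argument removes the error in $\Phi$ by centering the score with conditional moments of the covariates. Without a mixing rate, those moments can be learned at no guaranteed speed.

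This article asks how much dependence the estimation of $\theta$ can tolerate. Under the conditions of Section 2, we give four answers.

1. Efficient estimation needs no mixing rate, and indeed no mixing (Theorem 1 and Corollary 1).
2. A confidence set can have asymptotically exact coverage uniformly over all dependence structures, stationary or not, and lose no local power in the regular case (Theorem 2).
3. No estimator that treats the observations symmetrically has the property in Theorem 1. Under slow mixing the best exponent for such estimators is $2/5$ (Theorem 3). They include the cross-validation, profile, spline, and minimum average variance estimators, so the mixing rates assumed for these methods are more than a convenience of proof.
4. Ergodicity alone is not enough for any estimator (Theorem 4).

Our method does not estimate the centering moments and then control their error. A recursion produces predictable weights that are nearly orthogonal to all smooth perturbations of $\Phi$ on *every* sample path. The dependence assumption then serves only to establish consistency and to identify a limiting variance, and neither task needs a rate.

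Predictable weights were used to remove bias in adaptive linear regression by Deshpande, Mackey, Syrgkanis, and Taddy (2018) and Khamaru et al. (2021). The closest semiparametric work known to us is that of Lin, Khamaru, and Wainwright (2023), who treated partially linear models using knowledge of the rule that assigns the covariates. Here that rule is unknown, and the parameter lies inside the unknown function. Enforcing orthogonality path by path is the idea of defensive forecasting (Vovk, Takemura, and Shafer 2005), and our weights also resemble the filtered instruments of Phillips and Magdalinos (2009). The bias behind Theorem 3 is of the kind found by Nickell (1981) and Mikusheva and Sølvsten (2023); see Lin et al. (2023) for lower bounds in adaptive linear models. We know of no earlier separation in rate between estimators that use the order and those that do not.

Section 2 describes the method and gives the theorems. Section 3 contains examples, and Section 4 concludes. All proofs are in the Appendix.

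## 2. METHOD OF ESTIMATION AND MAIN RESULTS

Let $\Theta\subset\mathbb R^k$ be compact and convex with nonempty interior. Let $g(\theta,z)$ be continuously differentiable in $\theta$, with gradient $\dot g$. Write $V_t=(Z_t,X_t)$, $\mathcal F_t=\sigma\{(V_s,y_s):1\le s\le t\}$, and $\mathcal G_t=\sigma(\mathcal F_{t-1},V_t)$. Let $\mathcal H$ be the Hilbert space of functions $f:\mathbb R\to\mathbb R^{p+1}$ with

$$\|f\|^2=|f(0)|^2+\int(|f'|^2+|f''|^2)<\infty .$$

For $v=(z,x)$, define

$$m_{\theta,f}(v)=f(g(\theta,z))^Tx,\qquad w_{\theta,f}(v)=\{f'(g(\theta,z))^Tx\}\,\dot g(\theta,z),$$

and $D(v)=|x|\{1+\sup_\theta|g(\theta,z)|+\sup_\theta|\dot g(\theta,z)|\}$. Let $K_t=K_t(\theta)\in\mathcal H$ be given by $\langle f,K_t\rangle=m_{\theta,f}(V_t)$. Put

$$n_0=\lfloor n/\log n\rfloor,\qquad\lambda=n^{3/4},\qquad\Lambda=n^{4/5}.$$

Sums over time run over $n_0<t\le n$ unless other limits are shown.

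*Step 1.* Let $(\tilde\theta,\tilde\Phi)$ minimize

$$\sum_{t=1}^{n_0}\{y_t-m_{\theta,f}(V_t)\}^2+n_0^{3/4}\|f\|^2\tag{2}$$

over $\Theta\times\mathcal H$. Denote the minimum by $n_0\tilde\sigma^2$, and put $w_t=w_{\tilde\theta,\tilde\Phi}(V_t)$.

*Step 2.* Fix $\theta$. Define linear maps $A_t:\mathcal H\to\mathcal H$ and $S_t:\mathcal H\to\mathbb R^k$ by

$$A_tf=\lambda f+\sum_{n_0<s\le t}\langle f,K_s\rangle K_s,\qquad S_tf=\sum_{n_0<s\le t}\langle f,K_s\rangle a_s.$$

The weights $a_t=a_t(\theta)\in\mathbb R^k$, $t>n_0$, are generated by

$$a_t^*=\frac{w_t-\Lambda S_{t-1}A_t^{-1}K_t}{1+\Lambda\langle K_t,A_t^{-1}K_t\rangle},\qquad a_t=a_t^*\min(1,n^{1/4}/|a_t^*|).\tag{3}$$

Thus $a_t$ is $\mathcal G_t$-measurable. The map $S_{t-1}$ records how far the earlier weights are from orthogonality to the nuisance directions, and (3) feeds this error back with a high gain.

*Step 3.* Let $\hat\Phi_\theta=A_n^{-1}\sum y_tK_t$ be the penalized least squares fit, and put

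$$T_t(\theta)=\sum_{n_0<s\le t}a_s\{y_s-\langle\hat\Phi_\theta,K_s\rangle\},\qquad J_t(\theta)=\sum_{n_0<s\le t}a_sa_s^T.$$

Let $\bar\theta$ minimize $|T_n(\theta)|+n^{3/4}|\theta-\tilde\theta|$ over the grid $\Theta\cap n^{-1/2}\mathbb Z^k$. With $+$ denoting the Moore–Penrose inverse, the estimators are

$$\hat\theta=\bar\theta+J_n(\bar\theta)^{+}T_n(\bar\theta),\qquad\hat\Sigma=J_n(\bar\theta)/n.$$

To form a confidence set, let $\tilde\Sigma$ be the value of $\hat\Sigma$ when Steps 1–3 are applied to the first $n_0$ observations alone. Put $\Omega=n(\tilde\Sigma+I/\log n)$. Let $\tau=\tau(\theta)$ be the largest $t\le n$ for which $\Omega-J_t(\theta)$ is nonnegative definite. Draw $U\sim N(0,I_k)$ independently of the data, and define

$$\mathcal C=\Big\{\theta\in\Theta:\ \big|\Omega^{-1/2}\big[\tilde\sigma^{-1}T_\tau(\theta)+\{\Omega-J_\tau(\theta)\}^{1/2}U\big]\big|^2\le c_\alpha\Big\},$$

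where $c_\alpha$ is the $1-\alpha$ quantile of $\chi^2_k$.

Fix $L\ge1$ and $\gamma>\max(2,k)$; the procedure uses neither. The basic conditions are as follows.

(C1) Model (1) holds with $\theta\in\Theta$ and $\|\Phi\|\le L$.

(C2) $E(\varepsilon_t|\mathcal G_t)=0$, $E(\varepsilon_t^2|\mathcal G_t)=\sigma^2\ge1/L$, and $E(|\varepsilon_t|^\gamma|\mathcal G_t)\le L$.

(C3) $ED^2(V_t)\le L$ for all $t$.

These conditions do not restrict how $V_t$ depends on the past. We let the law of the sample change with $n$ and write $\theta_n,\Phi_n$ for its parameters. A single fixed process is a special case. For efficiency we add three conditions.

(C4) $\theta_n$ tends to an interior point $\theta_0$ of $\Theta$, $\|\Phi_n-\Phi_0\|\to0$, and $\sigma$ is fixed. There is a probability measure $Q$ with $E_QD^2<\infty$ such that the law of each $V_t$ is at most $LQ$ and

$$\lim_{m\to\infty}\limsup_{n\to\infty}\max_{0\le t\le n-m}E\,d_{TV}\Big(\frac1m\sum_{j=1}^m\mathcal L(V_{t+j}|\mathcal F_t),\,Q\Big)=0.\tag{4}$$

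(C5) If $f\in\mathcal H$ and $m_{\theta,f}=m_{\theta_0,\Phi_0}$ $Q$-a.s., then $\theta=\theta_0$. Under $Q$, the variable $u=g(\theta_0,Z)$ has no atoms and $\mathcal W=E_Q(XX^T|u)$ is a.s. nonsingular. The matrix $\Sigma=E_Q(rr^T)$ is nonsingular, where

$$w^0=w_{\theta_0,\Phi_0},\qquad r=w^0-E_Q(w^0X^T|u)\mathcal W^{-1}X.$$

(C6) For each $\psi\in L^1(Q)$, $E_Q\{\psi|g(\theta,Z)\}\to E_Q(\psi|u)$ in $L^1(Q)$ as $\theta\to\theta_0$.

Condition (4) says that the past eventually carries little information about a single covariate vector taken at a random later time. It specifies no speed. (C5) is an identification condition. (C6) holds if $Z$ has a Lebesgue density under $Q$, $g$ is jointly continuously differentiable, and $\partial g(\theta_0,z)/\partial z\ne0$ almost everywhere; see the Appendix. The density need not be smooth or bounded away from 0.

**Theorem 1.** Under (C1)–(C6), $\hat\Sigma\to\Sigma$ and $\tilde\sigma\to\sigma$ in probability, and

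$$\sqrt n(\hat\theta-\theta_n)=\Sigma^{-1}n^{-1/2}\sum_{t=1}^nr(V_t)\varepsilon_t+o_p(1)\xrightarrow{D}N(0,\sigma^2\Sigma^{-1}).$$

For a fixed process with conditionally Gaussian errors, $\hat\theta$ is semiparametrically efficient.

The limit is the one obtained for independent sampling from $Q$. Condition (C4) covers two broad classes of stationary sequences.

**Corollary 1.** Let $\{(V_t,y_t)\}$ be a fixed strictly stationary sequence that satisfies (C1)–(C3), with $\theta_0$ interior. Let $Q$ be the law of $V_t$. Suppose that either

(a) the sequence is absolutely regular, at any rate whatever; or

(b) the sequence is ergodic and, for some $j$, the conditional law of $V_t$ given $\{(V_s,y_s):s\le t-j\}$ has a density with respect to a fixed $\sigma$-finite measure.

Then (C4) holds, so the conclusions of Theorem 1 hold under (C5) and (C6).

Conditions like (b) have been used to prove consistency of kernel estimators (Delecroix and Rosa 1996). Coverage of the confidence set needs even less.

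**Theorem 2.** (a) Let $\mathcal P_n$ be the set of all laws that satisfy (C1)–(C3), and let $\theta$ be any true index for $P$. Then

$$\sup_{P\in\mathcal P_n}|P(\theta\in\mathcal C)-(1-\alpha)|\to0.$$

(b) Under (C1)–(C6), for each $b\in\mathbb R^k$,

$$P(\theta_n+b/\sqrt n\in\mathcal C)\to P\{\chi^2_k(b^T\Sigma b/\sigma^2)\le c_\alpha\},$$

where $\chi_k^2(\cdot)$ is a noncentral chi-squared variable.

Part (a) requires neither stationarity nor identification. The limit in (b) is that of the Wald ellipsoid based on Theorem 1, so the uniform validity costs no local power.

Call an estimator, possibly randomized, *order-free* if it depends on the data only through the unordered collection of triples $(Z_t,X_t,y_t)$. The lower bounds already hold in the simplest case of (1),

$$y_t=\phi(z_{t1}+\theta z_{t2})+\varepsilon_t,\qquad\Theta=[-1,1],\quad Z_t\in[0,1]\times[-1,1],\tag{5}$$

with $\varepsilon_t$ standard normal and independent of $\mathcal G_t$. For this model, take $\theta_0=0$ and $Q$ uniform, and fix $\Phi_0\in\mathcal H$ with $\Phi_0(u)=u$ on $[-1,2]$. Then (C5) and (C6) hold, with $r=z_2$.

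**Theorem 3.** (a) Let $0<\delta<1/30$, and let $L$ be sufficiently large. For every sequence of order-free estimators $\check\theta$, there is a sequence of strictly stationary processes that follow (5), satisfy (C1)–(C6), and have absolute regularity coefficients $\beta(l)\le12\,l^{-\delta}$ for all $l\geq1$, such that

$$\liminf_{n\to\infty}P(|\check\theta-\theta_n|\ge n^{-2/5-3\delta})\ge1/12.$$

(b) Assume (C1)–(C6), conditionally Gaussian errors, and bounded $X_t$, $g$, and $\dot g$. The least squares estimator over $\Theta\times\{\|f\|\le L\}$, which is order-free, estimates $\theta_n$ with error $O_p(n^{-2/5})$.

Part (a) is a minimax statement: the process changes with $n$, while the mixing bound does not. Along the same processes, $\sqrt n(\hat\theta-\theta_n)\xrightarrow{D}N(0,3)$ by Theorem 1. Because $\delta$ can be arbitrarily small, (a) and (b) identify $2/5$ as the best exponent for order-free estimators in (5) under (C1)–(C6).

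**Theorem 4.** There is a stationary ergodic sequence $\{Z_t\}$ with uniform marginal law, independent of the errors in (5), that has the following property. For every sequence of estimators $\check\theta$ and every $c>0$, there are $\theta_n\to0$ and $\Phi_n\to\Phi_0$ in $\mathcal H$ with

$$\limsup_{n\to\infty}P(|\check\theta-\theta_n|\ge n^{-c})\ge1/2.$$

Thus (4) cannot be replaced by ergodicity in Theorem 1. Adams and Nobel (1998) gave a negative result of the same kind for density estimation.

## 3. EXAMPLES AND APPLICATIONS

*Example 1.* Consider the autoregression with

$$g(\theta,Z_t)=y_{t-1}+\theta_1y_{t-2}+\dots+\theta_py_{t-p-1},\qquad X_t=(1,y_{t-2},\dots,y_{t-p-1})^T.$$

As in Fan, Yao, and Cai (2003), one lag is omitted from $X_t$ so that $\mathcal W$ is nonsingular. Let the errors be iid with a positive density, and assume (C1) and (C2). Logistic and exponential transition functions belong to $\mathcal H$.

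Every stationary ergodic solution with $Ey_t^4<\infty$ satisfies (C6) and the conditions of Corollary 1(b), because the vector of lags has a density given the more remote past. If $\theta_0$ is identified and $\Sigma$ is nonsingular, then Theorem 1 applies. No condition for geometric ergodicity has to be checked.

*Example 2.* Let $V_t$ be a function of a stationary Gaussian vector process that is independent of the iid errors. Suppose that this process has a spectral density and a nonsingular one-step prediction covariance. Then condition (b) of Corollary 1 holds with $j=1$. This includes stationary fractionally integrated covariates with any memory parameter in $(0,1/2)$, which are not strongly mixing. Their sample mean converges more slowly than $n^{-1/2}$. Under the remaining conditions of Theorem 1, the index is nevertheless estimated as accurately as from independent data.

*Example 3.* The processes in Theorem 3(a) are independent except during rare episodes. In the second half of an episode, the law of $z_{t2}$ given $z_{t1}$ reacts to the errors made at nearby values of $z_{t1}$ in the first half. Once the observations are pooled, this reaction cannot be distinguished from a change in $\theta$. A predictable weight is fixed before its own error is seen, so later reactions cannot bias it.

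## 4. CONCLUSION

For model (1) with martingale difference errors, mixing rates are needed by order-free estimators but not by the estimation problem itself. One recursion gives uniformly valid inference under (C1)–(C3) and efficient estimation under a qualitative condition on the dependence.

The results have limits. Serially correlated errors and discontinuous coefficient functions are not covered. We do not claim that strong mixing alone implies (C4). Theorem 2(b) concerns local alternatives only. The tuning exponents were chosen to keep the proofs short, and we have not studied finite-sample performance.

## APPENDIX: PROOFS

All limits are taken along an arbitrary sequence of laws that satisfy the stated conditions. The constant $C$ may change from line to line. Write $D_t=D(V_t)$, $r_t=r(V_t)$, $w_t^0=w^0(V_t)$, and $\|a\|_n^2=\sum|a_t|^2$. The Cauchy–Schwarz inequality gives

$$|f(u)|\le(1+|u|)^{1/2}\|f\|,\quad|f'(u)|\le\|f\|,\quad|f'(u)-f'(v)|\le|u-v|^{1/2}\|f\|.\tag{A.1}$$

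Hence $\|K_t\|\le D_t$, $\|K_t(\theta)-K_t(\theta')\|\le D_t|\theta-\theta'|$, and $|w_{\theta,f}|\le\|f\|D$.

We use Rosenthal's inequality for martingale differences $\xi_t$ in a Hilbert space (Pinelis 1994):

$$E\Big\|\sum\xi_t\Big\|^\gamma\le C\Big\{E\Big(\sum E(\|\xi_t\|^2|\mathcal G_t)\Big)^{\gamma/2}+\sum E\|\xi_t\|^\gamma\Big\}.$$

In particular, if $c_t$ is $\mathcal G_t$-measurable and $\sum\|c_t\|^2\le B$ for a constant $B$, then

$$E\Big\|\sum c_t\varepsilon_t\Big\|^\gamma\le CB^{\gamma/2}.\tag{A.2}$$

### Lemma A.1

Put $b_t=w_t-a_t$. For every sample, every $\theta$, and every $t\le n$,

$$\sum_{n_0<s\le t}a_s^Tb_s\ge0,\qquad\sum_{n_0<s\le t}(|a_s|^2+|b_s|^2)\le\sum_{n_0<s\le t}|w_s|^2,$$

and

$$|S_tf|\le\Lambda^{-1/2}\|w\|_n\langle f,A_nf\rangle^{1/2}\quad\text{for all }f\in\mathcal H.\tag{A.3}$$

*Proof.* Let $h_t=\langle K_t,A_t^{-1}K_t\rangle$ and $\Psi_t=\operatorname{tr}(S_tA_t^{-1}S_t^*)$. By (3),

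$$\Lambda S_tA_t^{-1}K_t=b_t-(1+\Lambda h_t)(a_t^*-a_t).\tag{A.4}$$

Because $A_t\ge A_{t-1}$,

$$\Psi_{t-1}\ge\operatorname{tr}(S_{t-1}A_t^{-1}S_{t-1}^*)=\Psi_t-2a_t^TS_tA_t^{-1}K_t+h_t|a_t|^2.$$

Also $a_t^T(a_t^*-a_t)\ge0$, so $\Psi_t\le\Psi_{t-1}+2a_t^Tb_t/\Lambda$. Summing gives

$$0\le\frac{\Lambda\Psi_t}2\le\sum_{n_0<s\le t}a_s^Tb_s\le\frac14\|w\|_n^2.$$

This proves the first assertion, and the second follows on expanding $|a_s+b_s|^2$. Finally, $|S_tf|^2\le\Psi_t\langle f,A_tf\rangle$ and $A_t\le A_n$. ∎

### Lemma A.2

Under (C1)–(C3), the following hold.

(a) $\|\tilde\Phi\|=O_p(1)$, $\|w\|_n=O_p(\sqrt n)$, $\tilde\sigma^2-\sigma^2=o_p(1)$, and

$$\sum_{t=1}^{n_0}(m_{\tilde\theta,\tilde\Phi}-m_{\theta_n,\Phi_n})^2(V_t)=O_p(n_0^{3/4}).$$

(b) Let $d_t=(m_{\theta_n,\Phi_n}-m_{\theta,\Phi_n})(V_t)$. Uniformly in $\theta$ and $t$,

$$T_t(\theta)=\sum_{n_0<s\le t}a_s(\varepsilon_s+d_s)+O_p(n^{19/40}+n^{3/5}|\theta-\theta_n|).$$

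(c) $\sup_\theta\log\det(A_n/\lambda)=O_p(n^{3/20}\log n)$.

*Proof.* Let $M(\theta)$ be the sum of $K_t(\theta)\varepsilon_t$ over a nonrandom stretch of $n'$ time points. We claim that

$$\sup_\theta\|M(\theta)\|=O_p(n'^{\,3/4}).\tag{A.5}$$

Stop the sum just before the running total of $D_t^2$ exceeds $Bn'$. This is a predictable rule, and it alters the sum with probability at most $L/B$. By (A.2), the maximum of the stopped sum over a net of mesh $n'^{-1/4}$ is $O_p(n'^{\,1/2+k/(4\gamma)})$. The Lipschitz constant of $M$ is at most $\sum D_t|\varepsilon_t|=O_p(n')$. As $\gamma>k$, (A.5) follows.

For (a), take the stretch $1,\dots,n_0$, and let $\Delta(\theta,f)$ be the sum of $(m_{\theta,f}-m_{\theta_n,\Phi_n})^2(V_t)$ over it. Criterion (2) minus $\sum_{t\le n_0}\varepsilon_t^2$ equals

$$\Delta(\theta,f)+n_0^{3/4}\|f\|^2-2\langle f,M(\theta)\rangle+2\langle\Phi_n,M(\theta_n)\rangle.$$

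This is at least $\Delta(\theta,f)+n_0^{3/4}\|f\|^2/2-O_p(n_0^{3/4})$, uniformly in $(\theta,f)$. At $(\theta_n,\Phi_n)$ it is at most $n_0^{3/4}L^2$. Part (a) follows, because the $\varepsilon_t^2-\sigma^2$ are martingale differences bounded in $L^{\gamma/2}$.

For (b), take the stretch $n_0+1,\dots,n$. The remainder is $-S_tf$, where

$$f=\hat\Phi_\theta-\Phi_n=A_n^{-1}\Big\{\sum d_sK_s+M(\theta)-\lambda\Phi_n\Big\}.$$

Therefore

$$\langle f,A_nf\rangle^{1/2}\le\|d\|_n+\lambda^{-1/2}\|M(\theta)\|+\lambda^{1/2}L=O_p(\sqrt n|\theta-\theta_n|+n^{3/8}).$$

Now apply (A.3).

For (c), let $N=\lceil n^{1/20}\rceil$. Let $\Pi$ project $\mathcal H$ on the representers of the evaluations at the points of $N^{-1}\mathbb Z\cap[-N^2,N^2]$. Its rank is $O(N^3)$. We have $\|(I-\Pi)K_t\|\le D_t/N$, by the second bound in (A.1) if $|g(\theta,Z_t)|\le N^2$ and by the first otherwise. The rank-one operator formed from $K_t$ is at most twice the sum of those formed from $\Pi K_t$ and $(I-\Pi)K_t$. Thus

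$$\log\det(A_n/\lambda)\le CN^3\log\Big(1+\frac2\lambda\sum D_t^2\Big)+\frac{2}{\lambda N^2}\sum D_t^2,$$

which has the stated order. ∎

### Lemma A.3

Assume (C1)–(C5).

(a) For $\psi\in L^1(Q)$, the average of $\psi(V_t)$ over a nonrandom stretch whose length tends to infinity converges in probability to $E_Q\psi$.

(b) Let $\vartheta_n\in\Theta$ and $f_n\in\mathcal H$ be random, with $\|f_n\|=O_p(1)$. Suppose that

$$\sum_{t=1}^{n'}(m_{\vartheta_n,f_n}-m_{\theta_n,\Phi_n})^2(V_t)=o_p(n')$$

for $n'=n_0$ or $n'=n$. Then $\vartheta_n\to\theta_0$ in probability. Moreover, $\sum|w_{\theta,f_n}(V_t)-w_t^0|^2=o_p(n)$, uniformly for $\theta$ on the segment from $\theta_n$ to $\vartheta_n$.

*Proof.* The laws of the $V_t$ are at most $LQ$, so in (a) we may take $\psi$ bounded. Divide the stretch into blocks of length $m$. The block averages minus their conditional means are bounded martingale differences. By (4), the conditional means are close to $E_Q\psi$ in $L^1$ when $m$ is large. This proves (a).

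A closed ball of $\mathcal H$ is compact and metrizable in the weak topology. By (A.1), weak convergence in the ball implies locally uniform convergence of $f$ and $f'$. Thus $m_{\theta,f}(v)$ and $w_{\theta,f}(v)$ are continuous in $(\theta,f)$ and bounded by $CD(v)$. By the usual finite bracketing argument, (a) holds uniformly for squared differences of these functions. In particular,

$$E_Q(m_{\vartheta_n,f_n}-m_{\theta_0,\Phi_0})^2=o_p(1).$$

By compactness, $(\vartheta_n,f_n)$ approaches the zero set of this continuous criterion.

At a zero $(\theta,f)$, (C5) gives $\theta=\theta_0$ and $f=\Phi_0$ on the support of $u$. That support has no isolated points, so $f'=\Phi_0'$ on it, and $w_{\theta,f}=w^0$ $Q$-a.s. Continuity and the uniform law of large numbers complete the proof. ∎

Lemmas A.2(a) and A.3(b) give

$$\tilde\theta-\theta_0=o_p(1),\qquad\|w-w^0\|_n=o_p(\sqrt n).\tag{A.6}$$

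### Lemma A.4

Assume (C1)–(C6). Let $\vartheta$ be any function of the sample that tends to $\theta_0$ in probability and takes at most $n^k$ values. Then

$$\|a(\vartheta)-r\|_n^2=o_p(n).$$

*Proof.* All quantities from Step 2 are evaluated at $\vartheta$. The proof has four parts. The second uses a determinant argument of Lai and Wei (1982), and the third an entropy bound of the kind used by Russo and Zou (2016).

*(i) Reduction.* Put $\mu_t=w_t^0-r_t$. Since $a_t-r_t=(w_t-w_t^0)+\mu_t-b_t$,

$$\|a-r\|_n^2=\sum(a_t-r_t)^T(w_t-w_t^0)+\sum a_t^T\mu_t-\sum a_t^Tb_t-\sum r_t^T\mu_t+\sum r_t^Tb_t.$$

The first sum is $o_p(n)$ by (A.6) and Lemma A.1. The term $-\sum a_t^Tb_t$ is nonpositive. The fourth sum is $o_p(n)$ by Lemma A.3(a), because $E_Q(Xr^T|u)=0$.

Each coordinate of $w^0-r$ has the form $c(u)^TX$. By truncating $c$ and then smoothing it, we can approximate that coordinate in $L^2(Q)$ by some $m_{\theta_0,f}$ with $f\in\mathcal H$. Replacing $\theta_0$ by $\vartheta$ changes the latter by at most $\|f\|D|\vartheta-\theta_0|$. Also $S_nf=O_p(n^{3/5})$ by (A.3). Thus the second sum is $o_p(n)$, and

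$$\|a-r\|_n^2\le\sum r_t^Tb_t+o_p(n).\tag{A.7}$$

*(ii) The correction changes slowly.* By a diagonal argument, choose $m=m_n\le\log n$ for which the maximum in (4) tends to 0. Divide $(n_0,n]$ into blocks $B=\{s+1,\dots,s+m\}$. The fewer than $m$ points left over are treated as a bad block. Put

$$H_B=\max_{t\in B}\langle K_t,A_s^{-1}K_t\rangle.$$

Call $B$ good if $a_t=a_t^*$ throughout $B$ and $\Lambda H_B\le n^{-1/40}$.

At most $\|w\|_n^2/\sqrt n$ weights are truncated. Also,

$$\log(1+H_B)\le\log\det(A_{s+m}/\lambda)-\log\det(A_s/\lambda).$$

By Lemma A.2(c), there are $O_p(n^{39/40}\log n)$ bad blocks. As the $|r_t|^2$ are uniformly integrable, these blocks contribute $o_p(n)$ to (A.7).

Let $\Gamma_t=\Lambda S_tA_t^{-1}$. In a good block, (A.4) gives $b_j=\Gamma_jK_j$, and hence

$$(\Gamma_j-\Gamma_{j-1})A_{j-1}f=(\Lambda a_j-b_j)\langle f,K_j\rangle.$$

For $s<j\le t\le s+m$ we have $|\langle K_j,A_{j-1}^{-1}K_t\rangle|\le H_B$. It follows that

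$$|b_t-\Gamma_sK_t|\le n^{-1/40}\sum_{j\in B}(|a_j|+|b_j|).$$

Fix $B_0>E_Q|w^0|^2$, so that $P(\|w\|_n^2\le B_0n)\to1$. Let $G_B$ be the event that $B$ is good and $\|w\|_n^2\le B_0n$. Put $c_t=\Gamma_sK_t1_{G_B}$ for $t\in B$. For large $n$ we have $\|c\|_n^2\le2B_0n$, and

$$0\le\|a-r\|_n^2\le\sum r_t^Tc_t+o_p(n).$$

The variables $n^{-1}\sum r_t^Tc_t$ are bounded in $L^2$, and their negative parts tend to 0 in probability. It therefore suffices to show that their expectations tend to 0.

*(iii) Decoupling.* Choose a complete block uniformly at random, and then choose $t$ uniformly in it. Let $Y$ consist of $s$, the data up to time $s$, and $\vartheta$.

By the chain rule, the conditional mutual informations between $\vartheta$ and the data in successive blocks, each given its past, sum to at most $k\log n$. By Pinsker's inequality, adding $\vartheta$ to the conditioning changes the law of a block by $O\{(m\log n/n)^{1/2}\}$ in expected total variation, on average over the blocks. With (4), this shows that the law of $(Y,V_t)$ is within $o(1)$ in total variation of

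$$\bar\nu=\mathcal L(Y)\times Q.$$

Let $\nu$ be the subprobability law of $(Y,V_t)$ on $G_B$. Write $\nu\wedge\bar\nu=\rho\bar\nu$ with $0\le\rho\le1$. Then $\int\rho\,d\bar\nu\to1$.

Each coordinate of $\Gamma_sK_t$ has the form $F=c_Y(g(\vartheta,Z_t))^TX_t$, where the function $c_Y$ is determined by $Y$, and $\int F^2d\nu\le3B_0$. Let $R$ be the corresponding coordinate of $r$. We must show that $\int RF\,d\nu\to0$.

The nonnegative measure $\nu-\rho\bar\nu$ has mass $o(1)$, and its $V$-marginal is at most $LQ$. Its contribution tends to 0 by the Cauchy–Schwarz inequality.

*(iv) Orthogonality.* Let $E'$ denote conditional expectation under $\bar\nu$ given $Y$ and $g(\vartheta,Z)$. Put $\mathcal W'=E'(\rho XX^T)$ and $e=E'(\rho RX)$. The vector $e$ lies in the range of $\mathcal W'$, and

$$\Big(\int RF\rho\,d\bar\nu\Big)^2\le3B_0\int e^T\mathcal W'^{+}e\,d\bar\nu.$$

Since $\rho\to1$ and $\vartheta\to\theta_0$, (C6) gives $e\to0$ and $\mathcal W'-\mathcal W\to0$ in $L^1(\bar\nu)$. The matrix $\mathcal W$ is nonsingular and has a fixed law, so the last integrand tends to 0 in probability. It is bounded by $E'(R^2)$, which is uniformly integrable. Hence the integral tends to 0. ∎

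Apply Lemma A.3(b) with $f_n=\Phi_n$, and write $d_t$ as an integral of its gradient. For $\vartheta$ as in Lemma A.4, Lemma A.2(b) then becomes

$$n^{-1/2}T_n(\vartheta)=N(\vartheta)-\{\Sigma+o_p(1)\}\sqrt n(\vartheta-\theta_n)+o_p(1),\tag{A.8}$$

where $N(\theta)=n^{-1/2}\sum a_t(\theta)\varepsilon_t$. Here we used $E_Q(rw^{0T})=\Sigma$. If $\vartheta$ is nonrandom, the weights are predictable, and Lemma A.4 gives

$$N(\vartheta)=n^{-1/2}\sum r_t\varepsilon_t+o_p(1),\tag{A.9}$$

because the predictable variation of the difference tends to 0 in probability.

### Proof of Theorem 1

Stop $N(\theta)$ just before the running total of $|w_t|^2$ exceeds $B_0n$. This rule does not depend on $\theta$, and with probability tending to 1 it changes nothing. By Lemma A.1 and (A.2), the stopped variables have bounded $\gamma$th moments.

Choose $\kappa\in(k/\gamma,1)$. Since $\sum_{j\in\mathbb Z^k}(1+|j|)^{-\kappa\gamma}<\infty$, Markov's inequality gives, uniformly on the grid,

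$$|N(\theta)|\le O_p(1)(1+\sqrt n|\theta-\theta_n|)^\kappa.\tag{A.10}$$

Let $\theta^\circ$ be a grid point nearest to $\theta_n$. By (A.8), $T_n(\theta^\circ)=O_p(\sqrt n)$. The definition of $\bar\theta$ yields

$$|\bar\theta-\tilde\theta|\le|\theta^\circ-\tilde\theta|+O_p(n^{-1/4}),\qquad|T_n(\bar\theta)|\le O_p(\sqrt n)+n^{3/4}|\bar\theta-\theta^\circ|.$$

The first inequality and (A.6) show that $\bar\theta$ is consistent. Thus Lemma A.4 and (A.8) apply to $\bar\theta$, and $\hat\Sigma\to\Sigma$. With $x=\sqrt n|\bar\theta-\theta_n|$, the second inequality, (A.8), and (A.10) give $x\le O_p(1)(1+x)^\kappa+o_p(1)x$. Hence $x=O_p(1)$.

As in Le Cam's discretization argument, $\bar\theta$ therefore belongs, with arbitrarily high probability, to a nonrandom set of boundedly many grid points. So (A.9) holds at $\bar\theta$. Substituting (A.8) into the definition of $\hat\theta$ proves the expansion, the first $n_0$ terms being negligible.

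Normality follows from the martingale central limit theorem (Hall and Heyde 1980, cor. 3.1). The conditional variance converges by Lemma A.3(a). The Lindeberg condition follows from (C2) and $\max_t|r_t|=o_p(\sqrt n)$.

For efficiency, move to $(\theta_0+b/\sqrt n,\Phi_0+f/\sqrt n)$ while keeping the conditional laws of $V_t$ given $\mathcal F_{t-1}$ fixed. The Gaussian log-likelihood ratio is $\sigma^{-2}\sum_{t=1}^n(h_t\varepsilon_t-h_t^2/2)$, where $h_t$ is the change in the regression function. By Lemma A.3, the model is locally asymptotically normal with scores $\sigma^{-2}(b^Tw^0+m_{\theta_0,f})\varepsilon$. By the approximation in part (i) of the proof of Lemma A.4, the efficient score is $\sigma^{-2}r\varepsilon$. Thus $\hat\theta$ has the efficient influence function. ∎

### Proof of Corollary 1 and of the Sufficient Condition for (C6)

In case (a), the expectation in (4) is at most $m^{-1}\sum_{j\le m}\beta(j)$, which tends to 0.

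In case (b), let $f_t(v)$ be the conditional density, written as a fixed measurable function of $v$ and the shifted past, and let $f(v)=Ef_t(v)$. The ergodic theorem gives $E|m^{-1}\sum_{t=1}^mf_t(v)-f(v)|\to0$ for almost every $v$. This expectation is at most $2f(v)$, so its integral also tends to 0. Conditioning on less can only reduce the expected distance, and the first $j$ terms in (4) contribute at most $j/m$.

For (C6), first let $E_Q(\psi|u)=0$. Then $\|E_Q\{\psi|g(\theta,Z)\}\|_1$ is the total variation norm of the image of $\psi\,dQ$ under $g(\theta,\cdot)$, and it vanishes at $\theta_0$. This image is continuous in total variation at $\theta_0$. To see this, approximate the $Z$-density of $\psi\,dQ$ in $L^1$ by a finite sum of continuous functions, each supported in a box on which one partial derivative of $g(\theta_0,\cdot)$ does not vanish, and change variables.

Next let $\psi$ be a function of $u$. Approximate it by a bounded continuous function of $u$, and use $g(\theta,Z)\to u$. A general $\psi$ is a sum of these two types. ∎

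### Proof of Theorem 2

It suffices to prove (a) along every sequence in $\mathcal P_n$. At $\theta=\theta_n$ we have $d_t=0$. Since $\Omega\ge nI/\log n$, the remainder in Lemma A.2(b) is $o_p(1)$ after multiplication by $\Omega^{-1/2}$. Consider

$$\Omega^{-1/2}\Big\{\sigma^{-1}\sum a_t1_{\{t\le\tau\}}\varepsilon_t+(\Omega-J_\tau)^{1/2}U\Big\}.\tag{A.11}$$

The matrix $\Omega$ is $\mathcal F_{n_0}$-measurable, and $\{t\le\tau\}\in\mathcal G_t$. Write $U$ as a sum of $n$ independent $N(0,I/n)$ vectors revealed after time $n$. Then (A.11) is a martingale whose total conditional covariance is exactly $I$.

The Lindeberg condition holds by (C2), because $|\Omega^{-1/2}a_t|\le n^{-1/4}(\log n)^{1/2}$. Hence (A.11) tends in law to $N(0,I)$. Its first term is bounded in $L^2$, so $\sigma$ may be replaced by $\tilde\sigma$. This proves (a).

For (b), take $\vartheta=\theta_n+b/\sqrt n$. Theorem 1, applied to the first $n_0$ observations, gives $\Omega/n\to\Sigma$. Lemmas A.3 and A.4 give $J_{\lfloor xn\rfloor}/n\to x\Sigma$ for $0<x\le1$. Thus $\tau/n\to1$, the stopped weights also satisfy the conclusion of Lemma A.4, and $\Omega-J_\tau=o_p(n)$. The expansions (A.8) and (A.9) therefore hold for $T_\tau$. The vector that defines $\mathcal C$ tends in law to $N(-\Sigma^{1/2}b/\sigma,I)$. ∎

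### Lemma A.5

Let $\varphi$ be the standard normal density, and fix a positive integer $J$. For all small $\eta>0$, there is a 1-Lipschitz function $G:\mathbb R\to[0,2]$ with $G(x)+G(-x)=2$ such that $q(x)=\varphi(x+\eta)G(x+\eta)$ satisfies

$$\int|q(x)-q(-x)|\,dx\le C\eta^{J+1}.$$

*Proof.* Let $\sum_{j\le J}c_js^j$ be the Taylor polynomial of $1+\tanh s$. Put $G_0=\sum_{j\le J}c_j\eta^jH_j$, where $H_j=(-1)^j\varphi^{(j)}/\varphi$. Then $G_0-1$ is odd.

Expand $(\varphi G_0)(x+\eta)$ in powers of $\eta$. Because $e^{-s}(1+\tanh s)=1/\cosh s$ is even, the terms up to order $J$ contain only even derivatives of $\varphi$. The remainder is $O(\eta^{J+1})$ in $L^1$.

On $|x|\le\eta^{-1/2}$, we have $|G_0-1|\le C\eta^{1/2}$ and $|G_0'|\le C\eta$. Let $G$ equal $G_0$ on that interval, and extend it continuously by constants. This changes $\varphi G_0$ in $L^1$ by less than any power of $\eta$. ∎

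### Proof of Theorem 3(a)

*The parameters.* Put $\eta=n^{-\delta}$, $N=\lfloor n^{1/5}/\log n\rfloor$, and $\bar n=n/N$. Take $G$ from Lemma A.5 with $J>1/\delta$.

Divide $[0,1]$ into $N$ equal cells. Let $I_j$ be cell $j$ with a piece of length $1/(2N\log n)$ removed from each end. Let $Q_n$ be uniform on $\bigcup_jI_j\times[-1,1]$. Choose a smooth function $B_j$ that is supported in cell $j$, equals 1 within distance $1/(4N\log n)$ of $I_j$, and has $\|B_j\|^2\le C(N\log n)^3$. Let

$$\Phi_\zeta=\Phi_0+\bar n^{-1/2}\sum_j\zeta_jB_j,$$

with independent standard normal priors on the $\zeta_j$. Then $E\|\Phi_\zeta-\Phi_0\|^2\le C/\log^2n$.

For $\xi\in\{-1,1\}^N$, define a density relative to $Q_n$ by

$$p_\xi(z)=\frac{\kappa}{1+\eta\xi_jz_2/4},\qquad z_1\in I_j.$$

The normalizing constant $\kappa=1+O(\eta^2)$ does not depend on $\xi$, each cell keeps mass $1/N$, and $|p_\xi-1|\le\eta/2$. For $\omega=\pm1$, put

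$$b=\eta\sqrt{\bar n}/\kappa,\qquad s^2=\eta\bar n+b^2,\qquad\theta_\omega=-\frac{\omega\eta^3}{4\kappa s}.$$

For large $n$, $n^{-2/5-3\delta}\le|\theta_\omega|\le1/(4N\log n)$. Thus, when $z_1\in I_j$, model (5) with parameters $(\theta_\omega,\Phi_\zeta)$ reads

$$y-z_1=\theta_\omega z_2+\bar n^{-1/2}\zeta_j+\varepsilon.\tag{A.12}$$

*The processes.* Fix $(\omega,\zeta)$, and let $\ell=\lfloor3\eta n\rfloor$. Every observation receives a fresh standard normal error. An *episode* is generated as follows.

1. Draw $n$ independent labels $\mathsf A,\mathsf B,\mathsf O$ with probabilities $\eta,\eta,1-2\eta$, and let $n_A,n_B$ be the first two counts. If $n_A+n_B>\ell$, the episode is empty.
2. Generate $n_A$ observations with $Z\sim Q_n$. Let $e_j$ be the sum of their errors in cell $j$.
3. Independently for each $j$, set $\xi_j=\pm1$ with probabilities $G\{\pm\omega(e_j-b\zeta_j)/s\}/2$.
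4. Generate $n_B$ observations whose covariates have density $1+(p_\xi-1)/\eta$ relative to $Q_n$.

Attach to each integer time, independently, a mark with probability $1/n$, an episode, and an ordinary observation with $Z\sim Q_n$. Start the episode attached to $t$ if $t$ is marked and no time in $(t-\ell,t)$ is marked. Outside episodes, use the ordinary observations.

This process is strictly stationary and follows (5). The observation at $t$ depends only on the inputs in $(t-2\ell,t]$. Replacing all inputs up to time 0 by an independent copy leaves the future unchanged, unless one of the two copies has a mark in $(-2\ell,0]$. Hence

$$\beta(l)\le12\eta\,1_{\{l\le2\ell\}}\le12\,l^{-\delta}.$$

The marginal law of $Z_t$ is at most $2Q$ and tends to $Q$ in total variation. Thus (C1)–(C6) hold along any sequence with $\|\Phi_\zeta-\Phi_0\|^2\le1/\log n$. This restriction has prior probability tending to 1.

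With probability tending to $1/(2e)$, there is exactly one mark in $(-2\ell,n]$ and it lies in $[1,n/2]$. Given this event, apart from an event of probability $o(1)$, the sample consists of one full episode and $n-n_A-n_B$ ordinary observations.

An order-free estimator is then a function of the following experiment. There are $n$ units with independent labels, generated by steps 2–4, and the units labeled $\mathsf O$ are ordinary. The pairs $(Z_i,y_i)$ are observed, but the labels are not. We show that, after averaging over $\zeta$, the laws of this experiment for $\omega=\pm1$ are at total variation distance $o(1)$.

*Removing the labels.* The cell memberships have the same law for both signs. With probability tending to 1, every cell count is within $\sqrt{\bar n}\log n$ of $\bar n$. Given the memberships, the cells are independent. Consider one cell with such a count, and drop the index $j$.

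Define a reference law $R$ as follows. The sign $\xi$ is uniform. Given $\xi$, the $Z_i$ are independent with density $p_\xi$ in the cell, and the labels are drawn independently with their conditional probabilities given $Z_i$. In particular, label $\mathsf A$ has probability

$$\alpha_i=\eta/p_\xi(Z_i)=\eta(1+\eta\xi z_{i2}/4)/\kappa.$$

The variables $\zeta$ and $\varepsilon_i$ are independent standard normal, independent of all the others. Multiplying the densities in steps 1–4 shows that the actual law has density

$$G\{\omega\xi(e-b\zeta)/s\}$$

relative to $R$.

To remove the labels, take the $R$-conditional expectation of this density given all other variables. Conditionally, $e$ is a sum of independent variables with mean $\sum\alpha_i\varepsilon_i$ and variance $v=\sum\alpha_i(1-\alpha_i)\varepsilon_i^2$. For independent centered summands $Y_i$ with total variance $v$, the Wasserstein distance from their sum to $N(0,v)$ is at most $v^{-1}\sum E|Y_i|^3$ (Goldstein 2010). Here that bound is at most $\max_i|\varepsilon_i|$.

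Put $v_0=\eta\bar n-\sum\alpha_i^2\ge\eta\bar n/2$. Since $E_R\alpha_i=\eta$, we have $E_R|v-v_0|\le C\eta\sqrt{\bar n}\log n$. As $G$ is 1-Lipschitz, we may replace $e$ by $\sum\alpha_i\varepsilon_i+\sqrt{v_0}\,\chi$, with an independent standard normal $\chi$. The cost in total variation is at most $C\log n/\sqrt{\eta\bar n}$.

*Comparing the two signs.* After this replacement, $(\xi,(Z_i))$ has its law under $R$. Given these variables, the vector $\mathbf x=(\zeta,(\varepsilon_i),\chi)$ has density $G(\omega\xi\,\mathbf v^T\mathbf x)$ relative to the standard normal law, where

$$\mathbf v=(-b,(\alpha_i),\sqrt{v_0})/s$$

is a unit vector.

Put $\mathbf x'=\mathbf x-\omega\xi\eta\mathbf v$. Its component along $\mathbf v$ has density $q(\omega\xi\,\cdot)$. Its orthogonal component is standard normal and independent of the first. By Lemma A.5, the two laws of $\mathbf x'$ are within $C\eta^{J+1}$ in total variation. By (A.12),

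$$y_i-z_{i1}=\bar n^{-1/2}\zeta'+\varepsilon_i'+\theta_\omega z_{i2}+\frac{\omega\xi\eta}{s}\Big(\alpha_i-\frac\eta\kappa\Big)=\bar n^{-1/2}\zeta'+\varepsilon_i'.$$

Thus the observations are the same function of $(Z_i)$ and $\mathbf x'$ for both signs. Summing over the cells bounds the total variation distance by

$$CN\{\eta^{J+1}+\log n/\sqrt{\eta\bar n}\}+o(1)=o(1).$$

Averaged over $\omega$ and $\zeta$, the probability that $|\check\theta-\theta_\omega|\ge|\theta_\omega|$ is therefore at least $1/(4e)-o(1)$. Some $(\omega,\zeta)$ with $\|\Phi_\zeta-\Phi_0\|^2\le1/\log n$ attains this bound up to $o(1)$. Finally, $1/(4e)>1/12$. ∎

### Proof of Theorem 3(b)

The functions $h=m_{\theta,f}-m_{\theta_n,\Phi_n}$ with $\|f\|\le L$ have metric entropy at most $Cx^{-1/2}$ at radius $x$ in the supremum norm (Birman and Solomjak 1967). Take $x=n^{-2/5}$, write $h_t=h(V_t)$, and in this paragraph sum over $1\le t\le n$. The variable

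$$\exp\Big\{\sum h_t\varepsilon_t/(4\sigma^2)-\sum h_t^2/(32\sigma^2)\Big\}$$

has mean 1. Hence $\sum h_t\varepsilon_t\le\sum h_t^2/8+O_p(n^{1/5})$ uniformly on an $x$-net. The process $n^{-1/2}\sum h_t\varepsilon_t$ has sub-Gaussian increments in the supremum norm. By Dudley's entropy bound, passing from $h$ to its net point changes $\sum h_t\varepsilon_t$ by $O_p(\sqrt n\,x^{3/4})=O_p(n^{1/5})$, uniformly in $h$. The least squares fit $(\check\theta,\check\Phi)$ satisfies $\sum h_t^2\le2\sum h_t\varepsilon_t$. Therefore $\sum h_t^2=O_p(n^{1/5})$.

Put $f=\check\Phi-\Phi_n$, and use the weights $a_t(\theta_n)$. Lemmas A.3(b) and A.4 give

$$\sum a_th_t=S_nf+n\{\Sigma+o_p(1)\}(\check\theta-\theta_n).$$

The left side is $O_p(n^{3/5})$ by the Cauchy–Schwarz inequality. So is $S_nf$, by (A.3). Hence $\check\theta-\theta_n=O_p(n^{-2/5})$. ∎

### Proof of Theorem 4

Let $Z_t$ be a rotation of the two-dimensional torus by a vector $\varrho$, started uniformly and mapped affinely onto $[0,1)\times[-1,1)$. Choose $\varrho$ so that $1,\varrho_1,\varrho_2$ are rationally independent and, for infinitely many primes $m$,

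$$|\varrho-(j_1,j_2)/m|<e^{-3m}\quad\text{for some integers }j_1,j_2\text{ with }0<j_1<m.$$

Such vectors form a residual set, and the rotation is ergodic.

Take $n=\lfloor e^m\rfloor$. With probability tending to 1, the covariates $Z_1,\dots,Z_n$ lie within $Cn^{-2}$ of $m$ points whose first coordinates are $1/m$ apart. Condition on the covariates.

Let $B$ be smooth, positive on $(-1,1)$, and 0 elsewhere. Use the prior

$$\Phi(u)=\Phi_0(u)+m^{-3}\sum_{|j|\le8m}\zeta_jB(4mu-j),$$

with independent standard normal $\zeta_j$. Then $E\|\Phi-\Phi_0\|^2=O(m^{-2})$. Replacing each $Z_t$ by its nearby point in the regression function changes the law of the responses by $o(1)$ in total variation.

For $\theta=0$ and for $\theta=2n^{-c}$, the $m$ regression values are independent Gaussian variables with variances at least $m^{-6}/C$. Their means and variances differ by $O(n^{-c})$ between the two cases. The two laws are therefore within $O(m^7n^{-c})=o(1)$ in total variation. The two-point testing bound, with the prior restricted to $\|\Phi-\Phi_0\|\le m^{-1/2}$, proves the theorem. ∎
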